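\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\amin}{\alpha_{\min}}

\begin{document}

\title{An Optimal Data-Independent Linear Rate for Sparse Recovery of Missing Samples by ADMM with Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies CSIM-ALM, a linearized Alternating Direction Method of Multipliers (ADMM) which recovers missing samples by $\ell_1$-regularized minimization of the Convex SIMilarity (CSIM) index. Javaheri, Zayyani and Marvasti proved that it converges, without a rate, when the regularizing parameter is fixed. We analyze the iteration with geometric continuation of this parameter. For every dictionary and sampling mask, we prove global linear convergence at a rate which depends neither on the observed signal nor on the final regularizing parameter. The latter may be zero, which is the case of basis pursuit. With a suitable constant ratio of the two penalties, the last iterate has accuracy $\epsilon$ after $O(\kappa\log(1/\epsilon))$ iterations, where $\kappa$ is a condition number of the sampled dictionary alone. No restart, averaging, sparsity or uniqueness assumption is needed. We show that this order is optimal among first-order methods, that our bound is attained for each individual dictionary over a wide range of penalties, and that it fails without continuation. Under a Restricted Isometry Property (RIP), the condition number is replaced by an explicit quantity.
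\end{abstract}

\section{Introduction}
Recovering the missing samples of a signal is a basic task in image inpainting and in the concealment of transmission errors. Sparse methods assume that the signal is a combination of a few atoms of a dictionary $D$. They find the coefficients by minimizing a fidelity term plus $\alpha$ times the $\ell_1$-norm. Javaheri, Zayyani and Marvasti \cite{JZM} use the perceptual index CSIM as the fidelity term and solve the problem by a linearized ADMM called CSIM-ALM. Their Theorem 4 states that the method converges if $\alpha>0$ is fixed and the linearization parameter satisfies $\lambda>\|D\|^2$. Their experiments, however, decrease $\alpha$ geometrically to a small value $\amin$. This technique, known as continuation, is not covered by their theorem.

For a fixed problem, much is now known about methods of this type. The bound on $\lambda$ can be lowered by the factor $3/4$ \cite{HMY,LiYan}, and further if a part of the cost is strongly convex \cite{MCJH}. Piecewise linear-quadratic problems are solved at a linear rate \cite{YangHan,ZWZ}, with constants taken from an error bound for the optimality conditions of the particular instance. On bilinear problems, the last iterate of the closely related primal-dual method needs a number of steps quadratic in the condition number, and restarts reduce this to the optimal linear dependence \cite{AHLL}. Restart schemes are also available for sparse recovery \cite{RBA,WARPd,ACN} and for ADMM \cite{BPMS}. For linear programs, a nested first-order scheme has complexity polynomial in a condition measure of the constraint matrix \cite{CHTV}. Without restarts, constant momentum gives an accelerated rate under quadratic growth \cite{ADLR}. When there are fewer samples than atoms, however, the cost grows only with slope $O(\alpha)$ along the null space of the sampled dictionary. The growth constant then degenerates as $\alpha\to0$.

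Continuation is the usual remedy for small $\alpha$ \cite{HYZ}. Global geometric convergence has been proved for proximal gradient homotopy methods \cite{XZ,LX}, assuming a sparse signal, an RIP-like condition and a final parameter above the noise level. The analysis in \cite{NT} avoids these assumptions, but its linear rate counts subproblems rather than iterations.

In this paper, we prove that CSIM-ALM with continuation has a single global linear rate for all observed signals and all $\amin\geq0$, whatever the dictionary and the mask (Theorem \ref{th:main}). With tuned constant penalties, the last iterate of this single-loop method has the optimal order known from restart schemes, uniformly over the whole family of problems (Corollary \ref{cor:opt}). To our knowledge, no such bound was previously available for ADMM. We also add a rate to the theorem of \cite{JZM} (Theorem \ref{th:fixed}), make the condition number explicit under RIP (Theorem \ref{th:rip}), and prove matching lower bounds (Section \ref{sec:lower}). The main step is to compare each iterate with a moving average of its own past, as well as with the solution set.

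\section{The CSIM Index and the Sampled Dictionary}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_G^2=v^TGv$, and $(\cdot)_+$ for the positive part. The dictionary is $D\in\Real^{n\times p}$, $n\geq2$. The mask $M$ is a diagonal $0$--$1$ matrix, and $A=MD\neq0$ is the sampled dictionary.

\subsection{The CSIM index}
For $k_1,k_2>0$, the CSIM index of an error signal $z\in\Real^n$ is $z^TWz$, where \cite{JZM}
\[
W=\frac{k_2}{n-1}I+\Big(\frac{k_1}{n^2}-\frac{k_2}{n(n-1)}\Big)\mathbf 1\mathbf 1^T .
\]
For $\gamma\geq0$ we put $H=2(W+\gamma I)$. Its eigenvalues are $h_1=2(\gamma+k_1/n)$ and $h_2=2(\gamma+k_2/(n-1))$, both positive.

\subsection{Condition number}
For $c\in\ran A$, let $\ell(c)=\min\{\|s\|_1:As=c\}$, and let $\Omega(c)$ be the set where this minimum is attained.

\begin{Definition}\label{def:kappa}
Let $R_A=\max\{\|u\|:u\in\ran A,\ \|A^Tu\|_\infty\leq1\}$. Let $L_A$ be the smallest $L$ such that, with $R=R_A$,
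\begin{equation}\label{eq:eb}
\dist(s,\Omega(c))\leq L\Big(\|As-c\|+\frac{(\|s\|_1-\ell(c))_+}{R}\Big)\qquad\text{for all }s\in\Real^p
\end{equation}
holds for every $c\in\ran A$. The condition number of $A$ is $\kappa_A=L_A\|A\|$.
\end{Definition}

\begin{Proposition}\label{prop:kappa}
We always have $1\leq\kappa_A<\infty$. If $A$ has full column rank, then $\kappa_A=\sigma_{\max}(A)/\sigma_{\min}(A)$.
\end{Proposition}
\begin{IEEEproof}
$R_A$ is finite because $A^T$ is injective on $\ran A$. Hoffman's lemma \cite{Hoffman}, applied to $\ell_1$ problems also in \cite{BNPS}, states that for each matrix $G$ there is $\theta<\infty$ with $\dist(s,\{v:Gv\leq d\})\leq\theta\|(Gs-d)_+\|_\infty$ for all $s$ and all $d$ for which the set is nonempty. The set $\Omega(c)$ is described by $\pm As\leq\pm c$ and by $v^Ts\leq\ell(c)$ for all $v\in\{\pm1\}^p$. Only the right-hand sides depend on $c$, so $L_A<\infty$. Taking $s=0$ in \eqref{eq:eb} gives $L_A\geq1/\sigma_{\min}(A)$, where $\sigma_{\min}$ is the least nonzero singular value. For full column rank, $\dist(s,\Omega(c))\leq\|As-c\|/\sigma_{\min}(A)$ gives equality.
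\end{IEEEproof}

\section{Statement of the Problem}
Given the observed signal $y=My$ and $\amin\geq0$, the recovery problem of \cite{JZM} is
\begin{equation}\label{eq:prob}
\min_s\ F(s)=\tfrac12\|As-y\|_H^2+\amin\|s\|_1 .
\end{equation}
For $\amin>0$, let $\Omega^*$ be the set of minimizers. For $\amin=0$, let $\Omega^*$ consist of the minimizers of least $\ell_1$-norm; if $y\in\ran A$, these are the basis pursuit solutions. Since $H\succ0$, in both cases $\Omega^*=\Omega(c^*)$ for a unique $c^*$. We put
\[
z^*=c^*-y,\qquad \mu_2^*=-Hz^*,\qquad \mu_1^*=M\mu_2^* .
\]
A \emph{certificate} is a vector $u\in\ran A$ with
\begin{equation}\label{eq:cert}
\|A^Tu\|_\infty\leq1,\qquad u^Tc^*=\ell(c^*),\qquad A^T\mu_2^*=\amin A^Tu .
\end{equation}
A certificate always exists. If $\amin>0$, the optimality condition of \eqref{eq:prob} shows that the projection of $\mu_2^*/\amin$ onto $\ran A$ is one. If $\amin=0$, then $A^T\mu_2^*=0$, and we project a dual solution of the linear program defining $\ell(c^*)$.

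\begin{Definition}
A pair of positive numbers $(L,R)$ is \emph{admissible} for $(y,\amin)$ if \eqref{eq:eb} holds for $c=c^*$ and some certificate satisfies $\|u\|\leq R$.
\end{Definition}

By Definition \ref{def:kappa}, \emph{the single pair $(L_A,R_A)$ is admissible for all $y$ and all $\amin\geq0$}.

\section{The Algorithm and Its Rate}
\subsection{Sub-problems and multipliers update}
Let $\sigma_1,\sigma_2,\lambda>0$, $0<\eta\leq1$, and $\alpha_0>0$ with $\alpha_0\geq\amin$. Let $\mathcal S_\tau(v)_i=\operatorname{sign}(v_i)(|v_i|-\tau)_+$. From a starting point $(s^0,z^0,\mu_1^0,\mu_2^0)$, CSIM-ALM with continuation \cite{JZM} computes
\begin{equation}\label{eq:alg}
\begin{aligned}
x^{t+1}&=(\sigma_1I+\sigma_2M)^{-1}\big(\sigma_1Ds^t-\mu_1^t+M(\sigma_2(z^t+y)+\mu_2^t)\big),\\
s^{t+1}&=\mathcal S_{\alpha_t/(\lambda\sigma_1)}\Big(s^t+\tfrac1\lambda D^T\big(x^{t+1}-Ds^t+\mu_1^t/\sigma_1\big)\Big),\\
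z^{t+1}&=(\sigma_2I+H)^{-1}\big(\sigma_2(Mx^{t+1}-y)-\mu_2^t\big),\\
\mu_1^{t+1}&=\mu_1^t+\sigma_1(x^{t+1}-Ds^{t+1}),\\
\mu_2^{t+1}&=\mu_2^t+\sigma_2(z^{t+1}-Mx^{t+1}+y),\\
\alpha_{t+1}&=\max\{\eta\alpha_t,\amin\}.
\end{aligned}
\end{equation}

\subsection{The choice of the parameters}
Define $N=I/\sigma_2+M/\sigma_1$ and
\begin{equation}\label{eq:lamstar}
\lambda_*=\frac1{\sigma_1}\Big\|A^T\Big(\tfrac43N-(\sigma_2I+\tfrac12H)^{-1}\Big)^{-1}A\Big\| .
\end{equation}
The matrix in the large parentheses dominates $I/(3\sigma_2)+4M/(3\sigma_1)$. Hence
\[
\lambda_*\leq\frac{3\sigma_2}{4\sigma_2+\sigma_1}\|A\|^2<\tfrac34\|A\|^2\leq\tfrac34\|D\|^2 .
\]
We assume only $\lambda>\lambda_*$. Once $x$ is eliminated, this is condition (1.7) of \cite{MCJH}. Thus mere convergence for fixed $\alpha$ in this range follows from that work, and we do not claim it as new. Fix $\chi\geq1$ such that
\begin{equation}\label{eq:chi}
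\chi^{-1}\sigma_2I\preceq H\preceq\chi\sigma_2I,\qquad\lambda\geq(1+\chi^{-1})\lambda_* .
\end{equation}
\emph{The letters $C,C_0,C_1,\dots$ denote constants, at least $1$, which depend only on $\chi$.} The value of $C$ may change from line to line. For an admissible pair $(L,R)$, set
\begin{equation}\label{eq:T}
a=\frac{\lambda\sigma_1}{\sigma_2},\qquad b=1+\frac{\sigma_2}{\sigma_1},\qquad T=b+aL^2 .
\end{equation}
The error of the starting point is measured by
\[
\Delta=\|As^0-c^*\|+\frac{(\|s^0\|_1-\ell(c^*))_+}{R}+\|z^0-z^*\|+\frac{\|\mu_1^0-\mu_1^*\|+\|\mu_2^0-\mu_2^*\|}{\sigma_2}.
\]

\subsection{Rate of convergence}
\begin{theorem}\label{th:main}
There are constants $C_0$ and $C$, depending only on $\chi$, with the following property. Let \eqref{eq:chi} hold, let $(L,R)$ be admissible, and let $\rho>0$. Suppose either that the starting point is zero and $\rho\geq\|y\|$, or that it is arbitrary and $\rho\geq\max\{\Delta,R\amin/\sigma_2\}$. If
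\[
\alpha_0=\max\{\amin,\sigma_2\rho/R\},\qquad 1-\frac1{C_0T}\leq\eta<1,
\]
then $s^t$ converges to a point $s^\infty\in\Omega^*$, and for all $t\geq0$,
\begin{equation}\label{eq:main}
\dist(s^t,\Omega^*)\leq C\sqrt{T/a}\;\rho\,\eta^t,\qquad
\|s^t-s^\infty\|\leq\frac{C\rho\,\eta^t}{\sqrt{a(1-\eta)}} .
\end{equation}
With $(L,R)=(L_A,R_A)$, the same $T$ and $\eta$ serve for every $y$ and every $\amin\geq0$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:conv}.
\end{IEEEproof}

The two terms of $T$ move in opposite directions with $\sigma_1/\sigma_2$. Balancing them gives the following result.

\begin{Corollary}\label{cor:opt}
Let $y\neq0$, and let $(L,R)$ be admissible with $\kappa=L\|A\|\geq1$; the choice $\kappa=\kappa_A$ is always possible. Put $\chi=\max\{3,\sqrt{h_1/h_2},\sqrt{h_2/h_1}\}$, and start from zero with
\[
\sigma_2=\sqrt{h_1h_2},\quad\sigma_1=\frac{\sigma_2}{\kappa},\quad\lambda=\|A\|^2,\quad
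\eta=1-\frac1{3C_0\kappa},\quad\alpha_0=\max\Big\{\amin,\frac{\sigma_2\|y\|}{R}\Big\}.
\]
Then $\|s^t-s^\infty\|\leq CL\|y\|\eta^t$. In particular, for $0<\epsilon\leq1/2$ the error is at most $\epsilon L\|y\|$ after $C\kappa\log(1/\epsilon)$ iterations.
\end{Corollary}
\begin{IEEEproof}
Condition \eqref{eq:chi} holds because $\lambda_*<\frac34\|A\|^2$. Also $T=1+2\kappa\leq3\kappa$ and $a(1-\eta)=1/(3C_0L^2)$. Apply Theorem \ref{th:main} with $\rho=\|y\|$.
\end{IEEEproof}

For the values of $k_1,k_2,\gamma$ used in \cite{JZM} we have $\chi=3$, so the constants are absolute. The same analysis gives a rate in the setting of \cite[Theorem 4]{JZM}.

\begin{theorem}\label{th:fixed}
Let \eqref{eq:chi} hold, let $(L,R)$ be admissible, and let $\alpha_t=\amin>0$ for all $t$. Put $\rho=R\amin/\sigma_2$. From any starting point, $s^t$ converges to some $s^\infty\in\Omega^*$, and
\[
\|s^t-s^\infty\|\leq C\sqrt{T/a}\;\rho\Big(1-\frac1{CT}\Big)^{t-t_0}\qquad\text{for }t\geq t_0=CT\Big(1+\frac{\Delta}{\rho}\Big).
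\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:conv}.
\end{IEEEproof}

The delay $t_0$ is of order $1/\amin$. This is the cost which continuation removes.

\subsection{RIP condition}
The number $\kappa_A$ covers all signals and may be large. For sparse signals, an explicit pair is available.

\begin{theorem}\label{th:rip}
Let \eqref{eq:chi} hold. There is a constant $C$ with the following property. Let $k\geq1$ and $K\geq Ck$ be integers, and let $\omega>0$. Suppose that
\[
\tfrac12\omega^2\|s\|^2\leq\|As\|^2\leq\tfrac32\omega^2\|s\|^2\qquad\text{for all $K$-sparse }s .
\]
Let $y=As^\circ+\nu$, where $s^\circ$ is $k$-sparse and $\sigma_2\omega\|\nu\|\leq\amin\sqrt k$. Then $\Omega^*$ is a single point, and $(L,R)=(6/\omega,\sqrt K/\omega)$ is admissible. Thus Corollary \ref{cor:opt} holds with $\kappa=6\|A\|/\omega$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:rip}.
\end{IEEEproof}

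For an orthonormal DCT dictionary and $m$ random samples, the RIP hypothesis holds with high probability for $\omega^2=m/n$, once $m$ exceeds $K$ by a polylogarithmic factor in $n$ \cite{RV}. The iteration count is then $O(\sqrt{n/m}\,\log(1/\epsilon))$. In this special case, the homotopy methods of \cite{XZ,LX} avoid the factor $\sqrt{n/m}$ by adapting their steps to sparse iterates.

\subsection{Remark}
The listing in \cite{JZM} also contains a backtracking search for $\lambda$, and a projection which overwrites the observed entries of $x^{t+1}$ by $y$. Neither is covered by \cite[Theorem 4]{JZM}, and neither is used here. The projection has to be left out if \eqref{eq:prob} is to be solved. With it, $(x,s,\mu_1)$ evolves independently of $(z,\mu_2)$, so the output does not depend on $k_1$, $k_2$ or $\gamma$.

\section{Lower Bounds}\label{sec:lower}
\subsection{A given dictionary}
The constant $L_A$ governs the actual behavior of the algorithm on every dictionary.

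\begin{theorem}\label{th:lower}
Let $D$ and $M$ be arbitrary, $(L,R)=(L_A,R_A)$ and $\amin=0$, and let \eqref{eq:chi} hold. There are $y\in\ran A$ and a starting point with $\Delta>0$ such that, for $\alpha_0=\sigma_2\Delta/R$ and every $\eta\in(0,1]$,
\[
\dist(s^t,\Omega^*)\geq L\Delta/4\qquad\text{whenever }t+b\leq aL^2/C .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

Suppose that $aL^2\geq2Cb$. Then $T\leq2aL^2$, and Theorem \ref{th:main} with its smallest $\eta$ bounds the error by a constant times $L\Delta e^{-t/(C_0T)}$. By Theorem \ref{th:lower}, both the factor $L\Delta$ and the time scale $T$ are exact up to constants. In particular, the ratio $\sigma_1/\sigma_2=1/5$ used in \cite{JZM}, with $\lambda$ of order $\|A\|^2$, has a worst-case time scale of order $\kappa_A^2$ when $\kappa_A$ is large. The ratio in Corollary \ref{cor:opt} reduces it to $O(\kappa_A)$.

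\subsection{Other first-order methods}
By a first-order method we mean one which starts with the signal $y$ and the coefficient vector $0$, and forms new vectors by linear combinations, by products with $M$, $W$, $D$ and $D^T$, and by soft thresholding of coefficient vectors. This allows momentum, continuation and restarts. It includes \eqref{eq:alg} started at zero, with one product with $D^T$ per iteration, because the inverses in \eqref{eq:alg} are polynomials in $M$ or $W$. The next example adapts the classical chain construction \cite{Nesterov}.

\begin{Proposition}\label{prop:oracle}
For every $\kappa>1$ and $p\geq1$ there is an instance with $\amin=0$, $\kappa_A\leq\kappa$ and $L_A\|y\|\leq\kappa$, on which every first-order method has error at least $\big(\frac{\kappa-1}{\kappa+1}\big)^t$ after $t<p$ products with $D^T$.
\end{Proposition}
\begin{IEEEproof}
Let $\tau=(\kappa-1)/(\kappa+1)$, and let $E\in\Real^{p\times p}$ have $1$ on the diagonal, $-\tau$ on the subdiagonal and $0$ elsewhere. Its singular values lie in $[1-\tau,1+\tau]$. Take $n=2p+1$, $Ds=(Es,-Es,0)$ and $y=(e_1,-e_1,0)$, where $e_1$ is the first unit vector, and let only the last sample be missing. Proposition \ref{prop:kappa} gives $\kappa_A\leq\kappa$ and $L_A\|y\|\leq1/(1-\tau)\leq\kappa$. The solution is $(1,\tau,\dots,\tau^{p-1})$.

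All signals generated have the form $(v,-v,0)$, on which $M$ and $W$ act as scalars. By induction, after $t$ products with $D^T$ the coefficient vectors are supported on the first $t$ coordinates, and the vectors $v$ on the first $t+1$. Coordinate $t+1$ therefore contributes the error $\tau^t$.
\end{IEEEproof}

For $\epsilon\leq\kappa^{-2}$ and large $p$, accuracy $\epsilon L_A\|y\|$ thus requires at least $\frac14(\kappa-1)\log(1/\epsilon)$ products. The order in Corollary \ref{cor:opt} is therefore optimal.

\subsection{The roles of continuation and of $\lambda_*$}
\begin{Proposition}\label{prop:need}
(i) Let $n=p=2$, $M=\operatorname{diag}(1,0)$ and $y=(1,0)$, and let the first row of $D$ be $(1,2)$. If $\alpha_t=\amin\in(0,H_{11}]$ for all $t$ and the starting point is zero, then $\dist(s^t,\Omega^*)>1/18$ for all $t\leq\lambda\sigma_1/(24\amin)$.

(ii) For any instance and any $0<\lambda<\lambda_*$, there are starting points from which the iterates \eqref{eq:alg} are unbounded.
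\end{Proposition}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

\section{Conclusion}
We have shown that geometric continuation gives CSIM-ALM a global linear rate which is independent of the observed signal and of the final regularizing parameter. This holds for every dictionary and mask and for all $\lambda>\lambda_*$, while the method can diverge for $\lambda<\lambda_*$. A constant ratio of the penalties makes the rate optimal in order among first-order methods. We have not optimized the constants or treated the boundary value $\lambda=\lambda_*$. The optimal tuning also requires knowledge of an admissible pair, which we have computed under RIP but which may be hard to find in general.

\appendices
\section{Proof of Convergence (Theorems \ref{th:main} and \ref{th:fixed})}\label{app:conv}
Dividing $H$, $\alpha_t$, $\amin$, the penalties and the multipliers by $\sigma_2$ changes none of $x^t,s^t,z^t,\lambda_*,a,b,\Delta$. In all appendices we therefore take $\sigma_2=1$. Then $a=\lambda\sigma_1$, $\chi^{-1}I\preceq H\preceq\chi I$ and $I\preceq N\preceq bI$, and $Nv=bv$ for $v\in\ran A$.

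\subsubsection{Elimination of $x$}
We first write \eqref{eq:alg} as a proximal augmented Lagrangian method; see \cite{CLST} for general equivalences of this kind. Define
\[
r^t=z^t-As^t+y,\qquad q^t=\mu_2^t+z^t-Mx^{t+1}+y,\qquad g^t=N^{-1}(\mu_2^t+M\mu_1^t/\sigma_1).
\]
The $x$ update says that $\mu_1^t+\sigma_1(x^{t+1}-Ds^t)=Mq^t$. Multiplying this by $M/\sigma_1$ and adding the definition of $q^t$ gives $Nq^t=Ng^t+r^t$. Together with the other updates, we obtain
\begin{gather}
a(s^{t+1}-s^t)\in A^Tq^t-\alpha_t\,\partial\|s^{t+1}\|_1,\label{eq:s}\\
z^{t+1}-z^t=-q^t-Hz^{t+1},\qquad N(g^{t+1}-g^t)=r^{t+1},\qquad q^t=g^t+N^{-1}r^t .\label{eq:lin}
\end{gather}

\emph{From now on, $z^t$, $q^t$ and $g^t$ stand for the errors $z^t-z^*$, $q^t-\mu_2^*$ and $g^t-\mu_2^*$.} Equations \eqref{eq:lin} are unchanged, and $r^t=z^t-(As^t-c^*)$. Let $u$ be a certificate with $\|u\|\leq R$, and put
\[
B(s)=\|s\|_1-u^TAs,\qquad e^t=(\alpha_t-\amin)u,\qquad e^{-1}=e^0 .
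\]
By \eqref{eq:cert}, $B$ is convex, nonnegative and zero on $\Omega^*$, and \eqref{eq:s} becomes
\begin{equation}\label{eq:s2}
a(s^{t+1}-s^t)\in A^T(q^t-e^t)-\alpha_t\,\partial B(s^{t+1}).
\end{equation}
Moreover $\|s\|_1-\ell(c^*)=B(s)+u^T(As-c^*)$. Hence $B(s^0)\leq R\Delta$, and \eqref{eq:eb} gives
\begin{equation}\label{eq:eb2}
\dist(s,\Omega^*)\leq L\big(2\|As-c^*\|+B(s)/R\big).
\end{equation}

\subsubsection{The energy}
For $w\in\Real^p$, define
\begin{align*}
U_t&=\tfrac12\|z^t\|_{I+H}^2+\tfrac12\|g^t-e^{t-1}\|_N^2-\tfrac14\|r^t\|_{N^{-1}}^2,
&V_t(w)&=\tfrac a2\|s^t-w\|^2+U_t,\\
f_t&=b\,(e^{t-1}-e^t)^Tg^t-(e^t)^Tz^{t+1},
&d_t&=\|z^t\|^2+\|z^{t+1}\|^2,
\end{align*}
and let $\pi_t=\max\{\|e^{t-1}\|,\,b\|e^{t-1}-e^t\|\}$. Since $\alpha_t$ is nonincreasing and $q^t=z^t-(I+H)z^{t+1}$,
\begin{equation}\label{eq:easy}
\|e^t\|\leq\pi_t,\qquad f_t\leq\pi_t(\|g^t\|+\|z^{t+1}\|),\qquad\|q^t\|^2\leq5\chi^2d_t .
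\end{equation}
By Lemma \ref{lem:energy}, there is $\varepsilon_0>0$, depending only on $\chi$, such that for every $w$,
\begin{align}
V_{t+1}(w)&\leq V_t(w)-\varepsilon_0d_t+\alpha_t\big(B(w)-B(s^{t+1})\big)-(q^t-e^t)^T(Aw-c^*)+f_t,\label{eq:step}\\
V_t(w)&\geq\tfrac a8\|s^t-w\|^2+\tfrac12\|g^t-e^{t-1}\|_N^2-\tfrac94\|Aw-c^*\|^2.\label{eq:coer}
\end{align}
Let $V_t^*=\min_{w\in\Omega^*}V_t(w)$. Taking $w$ to be the projection of $s^t$ onto $\Omega^*$ gives
\begin{gather}
V_{t+1}^*-V_t^*\leq-\varepsilon_0d_t-\alpha_tB(s^{t+1})+f_t,\label{eq:I}\\
V_t^*\geq\tfrac a8\dist^2(s^t,\Omega^*),\qquad U_t\geq-3V_t^* .\label{eq:Vlow}
\end{gather}

\subsubsection{A moving comparison point}
The decrease in \eqref{eq:I} does not control $\|As^t-c^*\|$, which \eqref{eq:eb2} requires. We control this residual at an exponential average of the iterates instead. Such averages link primal-dual methods to momentum \cite{LanZhou}; here the average appears only in the proof. For $t\geq0$, set
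\[
w^{-1}=s^0,\qquad w^t=\Big(1-\frac1b\Big)w^{t-1}+\frac{s^t}b,\qquad
j^t=Aw^t-c^*+\frac{Ng^t}b,\qquad Y_t=\frac a2\|s^t-w^{t-1}\|^2 .
\]
Then $\|Aw^t-c^*\|\leq\|j^t\|+\|g^t\|$ and $\frac a2\|s^t-w^t\|^2\leq(1-1/b)Y_t$. Hence \eqref{eq:step} with $w=w^t$ gives
\begin{equation}\label{eq:II}
V_{t+1}(w^t)-V_t(w^{t-1})\leq-Y_t/b+\alpha_tB(w^t)+\|q^t\|^2+\pi_t^2+\|j^t\|^2+\|g^t\|^2+f_t .
\end{equation}
Put $g^{-1}=g^0-N^{-1}r^0$. By \eqref{eq:lin} and $As^{t+1}-c^*=z^{t+1}-N(g^{t+1}-g^t)$, for all $t\geq0$,
\[
g^t=\tfrac12(g^{t-1}+q^t),\qquad j^{t+1}=\Big(1-\frac1b\Big)j^t+\frac1b\Big(z^{t+1}+\frac{Ng^t}b\Big).
\]
Convexity of $\|\cdot\|^2$ and of $B$, together with $\alpha_{t+1}\leq\alpha_t$, now yields
\begin{align}
\|g^t\|^2-\|g^{t-1}\|^2&\leq\|q^t\|^2-\|g^t\|^2,\label{eq:F1}\\
b\|j^{t+1}\|^2-b\|j^t\|^2&\leq-\|j^t\|^2+2\|z^{t+1}\|^2+2\|g^t\|^2,\label{eq:F2}\\
b\alpha_{t+1}B(w^{t+1})-b\alpha_tB(w^t)&\leq\alpha_tB(s^{t+1})-\alpha_tB(w^t).\label{eq:F3}
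\end{align}

\subsubsection{The Lyapunov function}
Let $\beta=\max\{4,50\chi^2/\varepsilon_0\}$, and define
\begin{align*}
\Phi_t&=\beta V_t^*+V_t(w^{t-1})+7\|g^{t-1}\|^2+2b\|j^t\|^2+2b\alpha_tB(w^t),\\
X_t&=\|z^t\|^2+\|q^t\|^2+\|g^t\|^2+\|j^t\|^2+\alpha_tB(w^t)+Y_t/b .
\end{align*}
By \eqref{eq:Vlow},
\begin{equation}\label{eq:Philow}
\Phi_t\geq V_t^*\geq\tfrac a8\dist^2(s^t,\Omega^*).
\end{equation}
Add \eqref{eq:I}, \eqref{eq:II}, \eqref{eq:F1}, \eqref{eq:F2} and \eqref{eq:F3} with the weights $\beta,1,7,2,2$, and use $(\beta+1)f_t\leq\|g^t\|^2+\|z^{t+1}\|^2+C\pi_t^2$. The coefficient of $B(s^{t+1})$ is negative, so
\[
\Phi_{t+1}-\Phi_t\leq-\beta\varepsilon_0d_t+8\|q^t\|^2+5\|z^{t+1}\|^2-\|g^t\|^2-\|j^t\|^2-\alpha_tB(w^t)-Y_t/b+C\pi_t^2 .
\]
By \eqref{eq:easy}, $\beta\varepsilon_0d_t\geq9\|q^t\|^2+5d_t$. Therefore
\begin{equation}\label{eq:dec}
\Phi_{t+1}\leq\Phi_t-X_t+C\pi_t^2 .
\end{equation}

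For an upper bound on $\Phi_t$, note that $U_t\leq\chi\|z^t\|^2+b\|g^t\|^2+b\pi_t^2$, that $g^{t-1}=2g^t-q^t$, and that $\frac a2\dist^2(s^t,\Omega^*)\leq2Y_t+a\dist^2(w^t,\Omega^*)$. Since $b\geq1$, these give
\begin{equation}\label{eq:up0}
\Phi_t\leq C\big(bX_t+b\pi_t^2+a\dist^2(w^t,\Omega^*)\big).
\end{equation}
By \eqref{eq:eb2}, $\dist(w^t,\Omega^*)\leq L\big(4\sqrt{X_t}+X_t/(R\alpha_t)\big)$. Hence
\begin{equation}\label{eq:up}
\Phi_t\leq CT\Big(X_t+\frac{X_t^2}{(R\alpha_t)^2}+\pi_t^2\Big).
\end{equation}
At $t=0$ we have $w^0=s^0$, $Y_0=0$ and $\dist(s^0,\Omega^*)\leq L\Delta$. The matrices $N^{-1}$ and $N^{-1}M/\sigma_1$ have norm at most $1$, so $z^0,g^0,q^0,j^0$ have norm at most $2\Delta$. Thus \eqref{eq:up0} gives
\begin{equation}\label{eq:init}
\Phi_0\leq CT\big(\Delta^2+\alpha_0B(s^0)+\pi_0^2\big).
\end{equation}

Finally, fix $t$ and let $w$ be the projection of $s^t$ onto $\Omega^*$. By \eqref{eq:step} and \eqref{eq:easy},
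\[
V_{i+1}(w)-V_i(w)\leq f_i-\varepsilon_0d_i\leq X_i+C\pi_i^2 .
\]
By \eqref{eq:dec}, $\sum_{i\geq t}X_i\leq\Phi_t+C\sum_{i\geq t}\pi_i^2$. Since $V_t(w)=V_t^*\leq\Phi_t$, inequality \eqref{eq:coer} gives
\begin{equation}\label{eq:cauchy}
a\|s^{t'}-s^t\|^2\leq C\Big(\Phi_t+\sum_{i\geq t}\pi_i^2\Big)\qquad\text{for all }t'\geq t .
\end{equation}

\subsubsection{Proof of Theorem \ref{th:main}}
We shall take $C_0\geq2$, so that $\eta\geq1/2$ and $b(1-\eta)\leq1$. Put $\rho_t=\rho\eta^t$. Then $R\alpha_t=\max\{R\amin,\rho_t\}$. It follows that $\|e^t\|\leq\rho_t$, and that $\|e^{t-1}-e^t\|\leq(1-\eta)\rho_{t-1}$ for $t\geq1$. Hence $\pi_t\leq2\rho_t$ for all $t\geq0$.

For the zero starting point, $B(s^0)=0$. Also $\min F\leq F(0)$ gives $\|z^*\|\leq\chi\|y\|$, and so $\Delta\leq C\rho$. In the other case, $\Delta\leq\rho$ and $\alpha_0B(s^0)\leq\rho\Delta$. In both cases, \eqref{eq:init}, \eqref{eq:dec} and \eqref{eq:up} provide $C_1$, independent of $C_0$, with
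\[
\Phi_0\leq C_1T\rho^2,\qquad\Phi_{t+1}\leq\Phi_t-X_t+C_1\rho_t^2,\qquad\Phi_t\leq C_1T\big(X_t+X_t^2/\rho_t^2+\rho_t^2\big).
\]
Set $C_2=4C_1\big((C_1+1)+(C_1+1)^2+2\big)$ and $C_0=2C_2$. We prove by induction that
\begin{equation}\label{eq:inv}
\Phi_t\leq C_2T\rho_t^2 .
\end{equation}
This holds for $t=0$. Suppose that it holds for $t$. If $X_t\geq(C_1+1)\rho_t^2$, then
\[
\Phi_{t+1}\leq(C_2T-1)\rho_t^2\leq C_2T\rho_{t+1}^2,
\]
because $\eta^2\geq1-1/(C_2T)$. If $X_t<(C_1+1)\rho_t^2$, the upper bound on $\Phi_t$ and $T\geq1$ give
\[
\Phi_{t+1}\leq\Phi_t+C_1\rho_t^2\leq\tfrac14C_2T\rho_t^2\leq C_2T\rho_{t+1}^2 .
\]
This proves \eqref{eq:inv}, and \eqref{eq:Philow} gives the first bound in \eqref{eq:main}. Since $T\leq1/(1-\eta)$, the right-hand side of \eqref{eq:cauchy} is at most $C\rho_t^2/(1-\eta)$. So $s^t$ is a Cauchy sequence, its limit lies in the closed set $\Omega^*$, and the second bound follows.\hfill$\blacksquare$

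\subsubsection{Proof of Theorem \ref{th:fixed}}
Here $\pi_t=0$ and $R\alpha_t=\rho$. Let $C_3$ be the constant in \eqref{eq:up}, and put $\psi_t=\sqrt{\Phi_t/(2C_3T)}$. Then $\psi_t^2\leq\max\{X_t,X_t^2/\rho^2\}$, that is, $X_t\geq\psi_t\min\{\psi_t,\rho\}$. From \eqref{eq:dec} we get
\[
\psi_{t+1}\leq\psi_t-\frac{\min\{\psi_t,\rho\}}{4C_3T}.
\]
By \eqref{eq:init}, $\psi_0\leq C(\Delta+\rho)$. Hence $\psi_t\leq\rho$ after at most $CT(1+\Delta/\rho)$ steps, and from then on $\psi_t$ contracts by the factor $1-1/(4C_3T)$ at each step. Now \eqref{eq:Philow} and \eqref{eq:cauchy} give the theorem.\hfill$\blacksquare$

\section{Proof of RIP Condition (Theorem \ref{th:rip})}\label{app:rip}
We use a standard block decomposition \cite{FR} and the sparsity of $\ell_1$-regularized minimizers under RIP, which is known for least squares \cite{FTZ}. Replacing $(A,s,\amin)$ by $(A/\omega,\omega s,\amin/\omega)$, we may assume $\omega=1$.

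Split a vector $v$ into blocks $v_0,v_1,\dots$ of $K$ entries in order of decreasing magnitude. Then $\sum_{i\geq1}\|v_i\|\leq\|v\|_1/\sqrt K$. By RIP, $\|v_0\|\leq\sqrt2\|Av\|+\sqrt3\sum_{i\geq1}\|v_i\|$. Hence $\|v\|\leq3(\|Av\|+\|v\|_1/\sqrt K)$. If $\bar s$ has at most $K/144$ nonzero entries and $v=s-\bar s$, then $\|v\|_1\leq\frac16\sqrt K\|v\|+\|s\|_1-\|\bar s\|_1$. Combining the two inequalities,
\begin{equation}\label{eq:nsp}
\|s-\bar s\|\leq6\Big(\|A(s-\bar s)\|+\frac{\|s\|_1-\|\bar s\|_1}{\sqrt K}\Big)\qquad\text{for all }s .
\end{equation}
We take $K\geq144k$, so that this applies to $\bar s=s^\circ$.

If $\amin=0$, then $\nu=0$ and $c^*=As^\circ$. By \eqref{eq:nsp}, $\Omega^*=\{s^\circ\}$ and \eqref{eq:eb} holds at $c^*$. Also $s^\circ$ minimizes $\|s\|_1+\sqrt K\|A(s-s^\circ)\|$. The optimality condition gives $u$ with $\|u\|\leq\sqrt K$ and $A^Tu\in\partial\|s^\circ\|_1$. Its projection onto $\ran A$ is the required certificate.

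If $\amin>0$, take $s^*\in\Omega^*$, and put $\zeta=\amin\sqrt k\geq\|\nu\|$ and $\delta=\|s^*\|_1-\|s^\circ\|_1$. From $F(s^*)\leq F(s^\circ)$,
\[
\frac{\|z^*\|^2}{2\chi}+\amin\delta\leq\frac{\chi\zeta^2}2 .
\]
When $\delta<0$, \eqref{eq:nsp} gives $-\delta\leq\sqrt k\|s^*-s^\circ\|\leq6\sqrt k(\|z^*\|+\zeta)$. So for either sign of $\delta$,
\[
\frac{\|z^*\|^2}{2\chi}\leq\frac{\chi\zeta^2}{2}+6\zeta(\|z^*\|+\zeta),
\]
and hence $\|z^*\|\leq C\zeta$. The certificate therefore satisfies $\|u\|\leq\chi\|z^*\|/\amin\leq C_4\sqrt k$.

Let $J$ be a subset of the support of $s^*$ with $|J|\leq K$, and let $A_J$ contain the corresponding columns. The entries of $A_J^Tu$ are $\pm1$, so $|J|=\|A_J^Tu\|^2\leq\frac32C_4^2k$. If $K\geq216C_4^2k$, it follows that $s^*$ has at most $K/144$ nonzero entries and that $\|u\|\leq\sqrt K$. Now \eqref{eq:nsp} with $\bar s=s^*$ proves both uniqueness and \eqref{eq:eb} at $c^*$.\hfill$\blacksquare$

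\section{Proof of Lower Bounds (Theorem \ref{th:lower} and Proposition \ref{prop:need})}\label{app:lower}
\subsubsection{Proof of Theorem \ref{th:lower}}
By minimality of $L_A$, there are $c\in\ran A$ and $s^0$ which violate \eqref{eq:eb} with $L/2$ in place of $L$. Take $y=c$ and $z^0=\mu_1^0=\mu_2^0=0$. Then $c^*=c$ and $z^*=\mu_1^*=\mu_2^*=0$, so $L\Delta\geq\dist(s^0,\Omega^*)>L\Delta/2$. In particular $\Delta>0$.

We apply \eqref{eq:step} with the fixed point $w=s^0$. For all $i$,
\[
\|Aw-c^*\|\leq\Delta,\qquad\alpha_iB(w)\leq\Delta^2,\qquad\|e^i\|\leq\Delta,
\]
and also $\sum_i\|e^{i-1}-e^i\|\leq\Delta$ and $V_0(w)\leq b\Delta^2/2$. By \eqref{eq:easy} and Young's inequality, the terms containing $q^i$ and $z^{i+1}$ are at most $\varepsilon_0d_i+C\Delta^2$. Hence
\[
V_{i+1}(w)\leq V_i(w)+C\Delta^2+\sqrt b\,\|e^{i-1}-e^i\|\,\|g^i\|_N .
\]
Let $\bar g=\max_{0\leq i\leq t}\|g^i\|_N$. Summing and using \eqref{eq:coer}, we get for $0\leq i\leq t$
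\[
\tfrac a8\|s^i-s^0\|^2+\tfrac14\|g^i\|_N^2\leq C(b+t)\Delta^2+\sqrt b\,\Delta\,\bar g .
\]
Maximizing over $i$ gives $\bar g\leq C\sqrt{b+t}\,\Delta$, and then $a\|s^t-s^0\|^2\leq C_5(b+t)\Delta^2$. If $b+t\leq aL^2/(16C_5)$, then $\|s^t-s^0\|\leq L\Delta/4$, and the claim follows.\hfill$\blacksquare$

\subsubsection{Proof of Proposition \ref{prop:need}}
(i) The unique minimizer is $s^*=(0,\frac12-\frac{\amin}{4H_{11}})$. The vector $v=(2,-1)$ satisfies $Av=0$ and $|v^Ts^*|\geq1/4$. By \eqref{eq:s}, $|v^T(s^{t+1}-s^t)|\leq3\amin/(\lambda\sigma_1)$. In the stated range of $t$ we thus have $|v^Ts^t|\leq1/8$, and so $\|s^t-s^*\|\geq1/(8\sqrt5)>1/18$.

(ii) Subgradients of the $\ell_1$-norm are bounded. Hence $\xi^t=(s^t,z^t,g^t)$ satisfies $\xi^{t+1}=J\xi^t+O(1)$, with a bound independent of the starting point. Here $J$ is the linear map defined by \eqref{eq:s} and \eqref{eq:lin} for $y=0$ and $\alpha_t=0$. Let $P=[-A\ \ I]$, and for $\theta\leq-1$ consider the symmetric matrix
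\[
Q(\theta)=\operatorname{diag}\Big(aI,\ I+\frac\theta{\theta-1}H\Big)+\frac{2\theta-1}{(\theta-1)^2}P^TN^{-1}P .
\]
It is positive definite for large $|\theta|$. By Lemma \ref{lem:gamma}, $Q(-1)$ has a negative eigenvalue. So for some $\theta<-1$ there is $(s,z)\neq0$ in the kernel of $Q(\theta)$. Put $g=\frac\theta{\theta-1}N^{-1}(z-As)$. Then $q=\frac{2\theta-1}{\theta-1}N^{-1}(z-As)$, and substitution shows that $J(s,z,g)=\theta(s,z,g)$.

A real left eigenvector $\phi$ for $\theta$ satisfies $|\phi^T\xi^{t+1}|\geq|\theta|\,|\phi^T\xi^t|-O(1)$. Thus $|\phi^T\xi^t|\to\infty$ if $|\phi^T\xi^0|$ is large enough. Every $\xi^0$ arises from some starting point.\hfill$\blacksquare$

\section{Lemmas and Proofs}
\begin{lemma}\label{lem:gamma}
The quadratic form $\Gamma(s,z)=a\|s\|^2+\|z\|_{I+H/2}^2-\frac34\|z-As\|_{N^{-1}}^2$ is nonnegative if and only if $\lambda\geq\lambda_*$. Under \eqref{eq:chi}, $\Gamma(s,z)\geq\|z\|^2/C$.
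\end{lemma}
\begin{IEEEproof}
By Schur complements, $\Gamma\geq0$ is equivalent to $\frac43N-(I+H/2)^{-1}\succeq AA^T/a$. By \eqref{eq:lamstar}, this means $\lambda\geq\lambda_*$. Under \eqref{eq:chi}, comparison with the form for $\lambda_*$ gives
\[
\Gamma(s,z)\geq(\lambda-\lambda_*)\sigma_1\|s\|^2\geq\frac{a\|s\|^2}{1+\chi}\geq\frac{\Gamma(s,0)}{1+\chi}.
\]
Since $N\succeq I$ and $\sqrt\Gamma$ is a seminorm,
\[
\tfrac12\|z\|\leq\sqrt{\Gamma(0,z)}\leq\sqrt{\Gamma(s,z)}+\sqrt{\Gamma(s,0)}\leq(1+\sqrt{1+\chi})\sqrt{\Gamma(s,z)} .
\]
\end{IEEEproof}

The next lemma extends the energy estimate behind the $3/4$ bound \cite{HMY,MCJH} to a decreasing $\alpha_t$ and an arbitrary comparison point.

\begin{lemma}\label{lem:energy}
Under \eqref{eq:chi}, inequalities \eqref{eq:step} and \eqref{eq:coer} hold for all $w\in\Real^p$, $t\geq0$ and $\eta\in(0,1]$.
\end{lemma}
\begin{IEEEproof}
We drop the index $t$, mark the index $t+1$ by a prime, and write $\delta s=s'-s$ and $\delta z=z'-z$. Multiply \eqref{eq:s2} by $s'-w$. The subgradient inequality and $As'-c^*=z'-r'$ give
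\[
\tfrac a2\big(\|s'-w\|^2-\|s-w\|^2+\|\delta s\|^2\big)\leq(q-e)^T\big(z'-r'-(Aw-c^*)\big)+\alpha_t\big(B(w)-B(s')\big).
\]
From \eqref{eq:lin} we have the identities
\begin{align*}
-q^Tz'&=\tfrac12\big(\|z'\|_{I+H}^2-\|z\|_{I+H}^2\big)+\tfrac12\|\delta z\|_{I+H/2}^2+\tfrac14\|z'+z\|_H^2,\\
(q-e)^Tr'&=\tfrac12\big(\|g'-e\|_N^2-\|g-e\|_N^2\big)+r^TN^{-1}r'-\tfrac12\|r'\|_{N^{-1}}^2 .
\end{align*}
The last two terms equal
\[
-\tfrac14\big(\|r'\|_{N^{-1}}^2-\|r\|_{N^{-1}}^2\big)-\tfrac38\|\delta z-A\delta s\|_{N^{-1}}^2+\tfrac18\|r'+r\|_{N^{-1}}^2 .
\]
Since $e^{t-1},e^t\in\ran A$ and $\|e^t\|\leq\|e^{t-1}\|$, we also have
\[
\tfrac12\|g-e^t\|_N^2\leq\tfrac12\|g-e^{t-1}\|_N^2+b\,(e^{t-1}-e^t)^Tg .
\]
Combining these relations gives \eqref{eq:step} with $\frac12\Gamma(\delta s,\delta z)+\frac14\|z'+z\|_H^2$ in place of $\varepsilon_0d_t$. By Lemma \ref{lem:gamma}, this quantity is at least $(\|z'-z\|^2+\|z'+z\|^2)/C=2d_t/C$. This proves \eqref{eq:step}.

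For \eqref{eq:coer}, write $r=(z-A(s-w))-(Aw-c^*)$. Using $N\succeq I$ and then $\Gamma(s-w,z)\geq0$,
\[
\|r\|_{N^{-1}}^2\leq\tfrac98\|z-A(s-w)\|_{N^{-1}}^2+9\|Aw-c^*\|^2\leq\tfrac32\big(a\|s-w\|^2+\|z\|_{I+H}^2\big)+9\|Aw-c^*\|^2 .
\]
Inserting this into the definition of $V_t(w)$ gives \eqref{eq:coer}.
\end{IEEEproof}

\end{document}
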